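# The Revenue Guarantee of the First-Price Auction under Mean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller faces $n$ bidders with private values in $[0,1]$. He knows the mean of each value, but not the joint distribution or what the bidders know about one another. Che (2022) shows that no "competitive" mechanism, the first-price auction included, guarantees more than a second-price auction with a random reserve price. We ask what the first-price auction does guarantee when its reserve price is common and announced.

With equal means, we find the guarantee in closed form for every $n$ and every deterministic reserve. With arbitrary means and the best random reserve, the first-price auction matches Che's guarantee if and only if only one bidder is active in his solution. With a common mean $m$, the best guarantee is $m-m\ln(1/m)(\ln n-\ln\ln n+O(1))/n$. The first-price auction therefore needs $k\ln k+O(k)$ bidders to guarantee what the second-price auction guarantees with $k$ truthful bidders. The leading term $k\ln k$ is unchanged if the seller also knows other common moments, or the entire common marginal, provided at least two positive values are possible.

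## 1 Introduction

A seller who distrusts his model of the bidders can rank auctions by the revenue they deliver in the worst case. Che (2022) carries out this exercise for private values with known means and range. His optimality theorem for the second-price auction is notable for reaching beyond dominant-strategy mechanisms, and his leading example of this reach is the first-price auction.

The theorem gives only a weak inequality. Does the first-price auction do equally well, and if not, how much does it lose? A tie is conceivable, since under Che's worst-case distribution with complete information the two formats have equilibria with the same revenue. The difficulty is that first-price bids depend on beliefs, so a guarantee must cover every correlation structure, information structure and equilibrium.

We give three answers, for auctions with a common, announced reserve price.

First, we compute the guarantee exactly when all means equal $m$ and the reserve $r<m$ is deterministic. It is

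$$\max_{0<\tau\le 1-r}\Big\{1-(m-r)\tau^{n-1}-\frac{1-m}{\tau}\Big\}.$$

With two bidders, no reserve and $m\ge 1/2$, this is $(\sqrt m-\sqrt{1-m})^2$. The formula is the same if bidders know only their own values and the prior and play a symmetric increasing equilibrium.

Second, randomizing the reserve does not close the gap. For arbitrary means, the first-price auction is strictly worse than Che's auction unless his solution reduces to selling to a single buyer.

Third, we measure the gap in large auctions with equal means. With reserves chosen optimally in both formats, the first-price guarantee falls short of the mean by $(1+o(1))\ln n$ times as much as the second-price guarantee. Further knowledge of the common marginal changes the two shortfalls but not this ratio, as long as two positive values remain possible. Measured in bidders, as in Bulow and Klemperer (1996), the cost of the first-price format is a factor of $\ln k$.

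The worst case differs from Che's in one respect. In his, one bidder stands above all the others. In ours, nature adds states in which everyone has the high value, and leaves high bidders unsure which kind of state has occurred. The possibility of being alone then holds bids down even when competition is intense.

This paper belongs to the literature on robust auctions. Carrasco et al. (2018) solve the single-buyer problem with moment constraints. Koçyiğit et al. (2020) and Suzdaltsev (2020) study dominant-strategy auctions with known means. He and Li (2022) and W. Zhang (2022) do so with a known marginal and obtain the rate $O(1/n)$ for the second-price auction. We identify the constant in that rate without regularity assumptions, and we treat a format in which beliefs matter.

Bergemann, Brooks and Morris (2017, 2019) find the first-price guarantee for a fixed symmetric prior when bidders need not know their own values, and show that it is the best among standard auctions. Brooks and Du (2021) find the optimal mechanism for known means, again without private values. L. Zhang (2026) studies coarse equilibria of the first-price auction, mainly with common values. He finds convergence at rate $\ln n/n$ to a limit below the expected value, and a binary worst case when only the mean of the common value is known. In our model bidders know their values, and the guarantee converges to the mean itself.

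The closest work is Bergemann, Brooks and Morris (2013, 2021). They obtain sharp bounds for known *binary* values, stated in the second paper for price competition. Our Lemma 1 is a version of their construction. We know of no published sharp bound for richer known values. Our contribution in Theorem 1 is to show that no distribution on $[0,1]^n$ with the given means does worse than a binary one. The proof uses the uniform upward deviations of Bergemann, Brooks and Morris (2017), with weights that depend on the bidder's value. Our asymptotic lower bounds use the randomized deviation of Syrgkanis and Tardos (2013).

Section 2 sets out the model. Section 3 treats deterministic reserves and Section 4 random reserves. Section 5 concludes, and the longer proofs are in the Appendix.

## 2 Model

There is one good and there are $n\ge2$ risk-neutral bidders. An *environment* is a common prior over values $v_i\in[0,1]$ and arbitrary signals. Each bidder observes her own value and signal. The seller knows only that $\mathbb E[v_i]=m_i\in(0,1)$, where $m_1\ge\dots\ge m_n$. Section 4.2 allows him to know more.

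The seller draws a reserve $r$ from a distribution $G$ on $[0,1]$, independently of the environment, and announces it. In the first-price auction each bidder then abstains or bids in $[r,1]$. The highest bidder wins and pays her bid, and ties are broken uniformly.

The *guarantee* $P_n(G)$ is the infimum of expected revenue over feasible environments and their Bayes–Nash equilibria. We write $P_n(r)$ for a deterministic reserve, and set $P_n^*=\sup_G P_n(G)$.

We define $S_n^*$ in the same way for the second-price auction with truthful bids. As in Che (2022), its revenue is $\max\{v^{(2)},r\}\,1_{\{v^{(1)}>r\}}$, where $v^{(j)}$ is the $j$th highest value. Che's Theorem 1 states that $S_n^*=\alpha$, the unique root in $(0,1)$ of

$$\sum_{i=1}^n(m_i-\alpha)^+=\alpha\ln(1/\alpha).\tag{1}$$

Bidder $i$ is *active* if $m_i>\alpha$.

We depart from one of Che's conventions. He assigns zero revenue to an environment with no equilibrium in undominated strategies. This would make our question vacuous, because the first-price auction has no such equilibrium when all values are commonly known to be equal and above the reserve. We instead admit all equilibria, and ignore environments that have none.

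This choice does not drive the results. Our lower bounds hold in every equilibrium. In the equilibria constructed for Theorems 1, 2 and 4, a bidder abstains if $v_i\le r$ and otherwise bids in $[r,v_i)$, which is undominated. Theorem 3 also uses states in which everyone bids a commonly known common value.

Throughout, $B$ is the winning bid, with $B=r$ if there is no sale. We will often use the following fact:

$$\text{in equilibrium, a sale occurs almost surely whenever }\max_i v_i>r.\tag{2}$$

Otherwise some bidder would gain by bidding $r$ in place of abstaining whenever her value exceeds $r$.

## 3 The First-Price Auction with a Deterministic Reserve

### 3.1 Two bidder example

Let $n=2$, $m_1=m_2=0.9$ and $r=0$. The second-price auction earns at least $0.8$, since $\min\{v_1,v_2\}\ge v_1+v_2-1$.

Suppose the profiles $(1,0)$ and $(0,1)$ each have probability $0.1$, and $(1,1)$ has probability $0.8$. Nature can give each bidder of value 1 a rank $s\in[1/3,1]$ with the following property. Whatever her own rank, she assigns probability $s'$ to her rival having value 0 or rank at most $s'$. A bidder whose rival has value 0 always receives rank $1/3$.

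Let rank $s$ bid $1-1/(3s)$. Every rank then earns $1/3$ and can earn no more. Revenue is $1-2(0.9)/3=0.4$, half of the second-price guarantee. Theorem 1 shows that this is the worst case.

### 3.2 Nature's strategy

For $0\le a<v\le1$ and $\tau\in(0,1]$, put

$$h=\frac1{1+(n-1)\tau^n},\qquad \rho=1-nh\tau^{n-1}.$$

The *block* $(a,v,\tau)$ is the following environment.

- For each $i$, with probability $h\tau^n$ bidder $i$ is *alone*. She has value $v$ and rank $\tau$, and the others have value $a$.
- With probability $h(1-\tau^n)$, every bidder has value $v$. Bidder $j$ has rank $\max\{t_j,\tau\}$, where $(t_1,\dots,t_n)$ is uniform on $[0,1]^n\setminus[0,\tau]^n$.

Each bidder sees her own value and rank. A given bidder has value $v$ with probability $h$.

**Lemma 1.** *For every reserve $r$, the block has an equilibrium with expected revenue*

$$\big[\ell+\rho(v-\ell)\big]1_{\{v>r\}},\qquad\text{where }\ell=\max\{a,r\}.$$

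*Proof.* If $r\ge v$, everyone abstains. Otherwise a high bidder of rank $s$ bids

$$b(s)=v-(v-\ell)(\tau/s)^{n-1}.$$

Low bidders abstain if $a\le r$. If $a>r$, they bid uniformly on $(a-d,a)$ with $d=\min\{v-a,a-r\}$, as in Blume (2003). A low bidder always faces the bid $\ell\ge a$, so she cannot gain.

Conditional on bidder $i$ being high, we may regard $(t_1,\dots,t_n)$ as uniform on all of $[0,1]^n$, with $[0,\tau]^n$ standing for the event that she is alone. Whatever her rank, a bid $b(s')$ with $s'>\tau$ therefore wins with probability $(s')^{n-1}$ and yields $(v-\ell)\tau^{n-1}$. The bid $b(\tau)=\ell$ yields at most this amount, and exactly this amount if her rank is $\tau$. Bids above $b(1)$ yield less.

A bid $b<\ell$ is possible only when $\ell=a$, and wins only if she is alone. It yields at most

$$\tau^{n-1}(v-b)\Big(1-\frac{a-b}{v-a}\Big)^+\le\tau^{n-1}(v-a).$$

So the strategies form an equilibrium. Total surplus is $v$, and the bidders receive $nh\tau^{n-1}(v-\ell)=(1-\rho)(v-\ell)$. ∎

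The proof is unaffected by two changes that we use later. We may add *bystanders* with values at most $a$, who bid halfway between the reserve and their value when it exceeds the reserve, and otherwise abstain. When $\tau=1$, we may also prescribe which bidder is alone.

### 3.3 The guarantee with $n$ bidders

The next lemma bounds the bidders' values in terms of the winning bid. For $r<1$, normalize values and the price by

$$x_i=\frac{(v_i-r)^+}{1-r},\qquad y=\frac{B-r}{1-r}.$$

**Lemma 2.** *In every equilibrium of every environment, and for every $\tau\in(0,1)$,*

$$(1-\tau^n)\,\frac1n\sum_i\mathbb E[x_i]\ \le\ \mathbb E\big[(1-\tau+\tau y)\,1_{\{\mathrm{sale}\}}\big].$$

*Proof.* See Appendix A.1. ∎

**Theorem 1.** *Let all means equal $m$. Then $P_n(r)=0$ for $r\ge m$. For $0\le r<m$,*

$$P_n(r)=\max_{0<\tau\le1-r}\Big\{1-(m-r)\tau^{n-1}-\frac{1-m}{\tau}\Big\}.\tag{3}$$

*Explicitly, with $\tau_0=\big(\frac{1-m}{(n-1)(m-r)}\big)^{1/n}$,*

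$$P_n(r)=\begin{cases}1-n(m-r)^{1/n}\Big(\dfrac{1-m}{n-1}\Big)^{(n-1)/n}&\text{if }\tau_0\le1-r,\\[2mm] \dfrac{m-r}{1-r}\,\big(1-(1-r)^n\big)&\text{otherwise.}\end{cases}$$

*Proof.* If $r\ge m$, give every bidder the value $m$ and let them all abstain.

Let $r<m$ and $\mu=(m-r)/(1-r)$, so that $\mathbb E[x_i]\ge\mu$. Fix $\tau\le1-r$ with $\tau<1$, and put $\kappa=\tau/(1-r)\le1$. Then $1-\tau+\tau y=1-\kappa+\kappa B$. By Lemma 2, any equilibrium revenue $R$ satisfies

$$(1-\tau^n)\mu\le1-\kappa+\kappa R.$$

This rearranges to $R\ge1-(m-r)\tau^{n-1}-(1-m)/\tau$. The case $\tau=1$, $r=0$ follows by continuity.

The bound is concave in $\tau$ and is maximized at $\tau=\min\{\tau_0,1-r\}$, which gives the explicit formula. For this $\tau$, let

$$q=\mu\big(1+(n-1)\tau^n\big).$$

Then $q\le1$, with equality if $\tau=\tau_0$. Let nature play the block $(r,1,\tau)$ with probability $q$, and otherwise give everyone the value $r$. Each mean is $r+(1-r)qh=m$. By Lemma 1, revenue is $q-n(m-r)\tau^{n-1}$, which equals the stated value in both cases. ∎

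**Corollary 1.** *With a common mean $m$, the best guarantee from a deterministic reserve is*

$$\max_{0\le r\le m}\ \frac{m-r}{1-r}\,\big(1-(1-r)^n\big),$$

*and any maximizer is an optimal deterministic reserve.*

*Proof.* The expression in braces in (3) is increasing in $r$, and is positive only if $1-\tau<m$. For each such $\tau$ it is therefore best to take $r=1-\tau$. ∎

The signals in the worst case can be absorbed into small differences in values.

**Corollary 2.** *Theorem 1 remains true if bidders observe only their own values and we admit only symmetric pure equilibria in undominated strategies, with bids increasing in value.*

*Proof.* In the worst case above, give rank $s$ the value $w(s)=1-\varepsilon(1-s)$, where $\varepsilon<1-m$. Values now reveal ranks. Let

$$U(s)=\tau^{n-1}(w(\tau)-r)+\varepsilon\int_\tau^s t^{n-1}dt,\qquad b(s)=w(s)-\frac{U(s)}{s^{n-1}}.$$

Then $b(\tau)=r$ and $b'(s)=(n-1)U(s)/s^n>0$. Rank $s$ earns $U(s)$. By bidding $b(s')$ she earns at most $U(s')+(s-s')U'(s')$, which is at most $U(s)$ because $U$ is convex. So this is an equilibrium.

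The perturbation lowers the mean by at most $\varepsilon$ and raises revenue by at most $n\varepsilon$. By continuity, starting from some mean in $[m,m+\varepsilon]$ produces the mean $m$ exactly. Let $\varepsilon\to0$. ∎

## 4 Random Reserve Prices

### 4.1 When does the first-price auction attain the optimal guarantee?

**Theorem 2.** *Let the means be arbitrary. If exactly one bidder is active, then $P_n^*=S_n^*$. If two or more are active, then $P_n^*<S_n^*$.*

*Proof.* See Appendix A.2. ∎

Che's worst case is built from blocks with $\tau=1$. Lowering $\tau$ slightly raises the probability $h$ of a high value at first order, but raises the seller's share $\rho$ only at second order. Nature can use the slack in the mean constraints to lower the base value.

### 4.2 Large auctions

We now let the seller know more than the mean. Let $\mathcal F$ be a nonempty, convex, weakly closed set of distributions on $[0,1]$, all with mean $m\in(0,1)$. The seller knows that each bidder's marginal lies in $\mathcal F$, and we define $P_n^*$ and $S_n^*$ accordingly. For example, $\mathcal F$ may fix any list of further moments, or it may be a single distribution.

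Let $K$ be the closure of the union of the supports of the members of $\mathcal F$. Let $\Pi$ be the set of laws of pairs $(A,V)$ such that $A\le V$, $V\in K$, and the law of $A$ is in $\mathcal F$. Think of $A$ as the value of a typical bidder and of $V$ as the highest value. Define

$$\Phi_r(\pi)=\mathbb E_\pi\big[\max\{A,r\}1_{\{V>r\}}\big],$$

$$c(\mathcal F)=\max\big\{\mathbb E_\pi[V-A]:\ \pi\in\Pi,\ \Phi_r(\pi)\le m\text{ for all }r\big\}.$$

The maximum exists because $\Pi$ is compact, each $\Phi_r$ is lower semicontinuous, and $V=A$ is feasible. Since $\Phi_0=m$, the constant $c(\mathcal F)$ is the largest rent nature can give the top bidder without making a reserve worthwhile.

Let $N(k)$ be the least $n\ge2$ such that $P_n^*\ge S_k^*$.

**Theorem 3.** *Fix $\mathcal F$ as above. As $n\to\infty$,*

$$S_n^*=m-\frac{c(\mathcal F)+o(1)}{n},\qquad P_n^*=m-\big(c(\mathcal F)+o(1)\big)\frac{\ln n}{n}.$$

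*Moreover, $c(\mathcal F)>0$ if and only if $K$ contains at least two positive points. In that case $N(k)=(1+o(1))\,k\ln k$.*

*Proof.* See Appendix A.3. ∎

When only the mean is known, $c=m\ln(1/m)$. Indeed, $r\,\mathbb P(V>r)\le\Phi_r\le m$ gives $\mathbb E[V]\le m+m\ln(1/m)$. Equality holds when $A=m$ and $\mathbb P(V>r)=m/r$ on $[m,1)$. In this case we can sharpen the expansion and name the reserve distribution.

**Theorem 4.** *Suppose the seller knows only the common mean $m$, and let $\eta_n=(\ln n-\ln\ln n)/n$. Then*

$$P_n^*=m-\eta_n\,m\ln(1/m)+O(1/n),\qquad N(k)=k\ln k+O(k),$$

*where the implied constants depend on $m$. For large $n$, the reserve with density $\eta_n/r$ on $(m,1)$ and all remaining mass at zero guarantees $P_n^*-O(1/n)$.*

*Proof.* See Appendix A.4. ∎

This reserve has the shape of Che's optimal reserve for about $n/\ln n$ bidders. It is positive about $\ln n$ times as often as his reserve for $n$ bidders.

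## 5 Conclusion

With private values and known means, the first-price auction guarantees strictly less than the second-price auction whenever two bidders are active. With equal means both guarantees converge to the mean, but the first-price auction needs more bidders by a logarithmic factor.

Three questions remain open. We have not found the exact guarantee for general unequal means, or the exactly optimal random reserve for finite $n$. We have also not treated secret or bidder-specific reserves.

## A Proofs

### A.1 Proof of Lemma 2

Define

$$\beta(t)=1-\big(1-(1-\tau^n)t\big)^{(n-1)/n},\qquad t\in[0,1].$$

This function is increasing and convex, with $\beta(0)=0$ and $\beta(1)=1-\tau^{n-1}<1$. Hence $\beta(t)<t$ for $t>0$. Let $\varphi(y)=\beta^{-1}(y)$ for $y\le\beta(1)$, and $\varphi(y)=1$ otherwise.

**The deviations.** Fix a bidder $i$ and $t\in(0,1)$. When $x_i>t$, let her deviate with probability $(t-\beta(t))/(x_i-\beta(t))$. The deviation is to submit the normalized bid $\beta(t)$ whenever she would have bid less or abstained.

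If $y\ge\beta(t)$, the deviation cannot hurt her. If $y<\beta(t)$, she now wins at the price $\beta(t)$. In normalized units, she gains $x_i-\beta(t)$ if she would have lost, and loses $\beta(t)-y$ if she would have won. Equilibrium therefore requires

$$\mathbb P\big(i\text{ loses},\ \varphi(y)<t<x_i\big)\le\mathbb E\Big[1_{\{i\text{ wins},\ x_i>t\}}\frac{(\beta(t)-y)^+}{x_i-\beta(t)}\Big].$$

Integrate over $t$ and sum over $i$. Writing $W$ for the winner, we obtain

$$\mathbb E\sum_{i\text{ loses}}(x_i-\varphi(y))^+\le\mathbb E\big[C(x_W,y)1_{\{\mathrm{sale}\}}\big],\qquad C(x,y)=\int_0^x\frac{(\beta(t)-y)^+}{x-\beta(t)}\,dt.\tag{4}$$

**The winner's value.** For $x>0$, substituting $t=xu$ gives

$$C(x,y)=\int_0^1\frac{(\beta(xu)-y)^+}{1-\beta(xu)/x}\,du.$$

Since $\beta$ is convex and vanishes at zero, $\beta(xu)/x$ is nondecreasing in $x$. It is also less than one. So the integrand is nondecreasing in $x$, and $C(x,y)\le C(1,y)$. The same bound holds at $x=0$, where $C$ vanishes.

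**An identity.** For $y\le\beta(1)$, let $z=(1-y)^{1/(n-1)}\in[\tau,1]$. Then $\varphi(y)=(1-z^n)/(1-\tau^n)$. Substituting $1-\beta(t)=w^{n-1}$ gives

$$C(1,y)=\frac{n}{1-\tau^n}\int_\tau^z(z^{n-1}-w^{n-1})\,dw=\frac{(n-1)z^n-n\tau z^{n-1}+\tau^n}{1-\tau^n}.$$

Adding the terms,

$$1+(n-1)\varphi(y)+C(1,y)=\frac{n(1-\tau+\tau y)}{1-\tau^n}.\tag{5}$$

For $y>\beta(1)$, the left side equals $n$ and the right side is larger.

**Conclusion.** By (2), all $x_i$ vanish when there is no sale. When there is a sale,

$$\sum_i x_i\le1+(n-1)\varphi(y)+\sum_{i\text{ loses}}(x_i-\varphi(y))^+.$$

Take expectations, and apply (4), the bound $C(x_W,y)\le C(1,y)$, and (5). ∎

### A.2 Proof of Theorem 2

**One active bidder.** Here $m_1-\alpha=\alpha\ln(1/\alpha)$. Use the single-buyer price distribution of Carrasco et al. (2018), which has density $1/(r\ln(1/\alpha))$ on $[\alpha,1]$. By (2), revenue is at least

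$$\int r\,\mathbb P(v_1>r)\,dG(r)=\frac{\mathbb E(v_1-\alpha)^+}{\ln(1/\alpha)}\ge\alpha.$$

Conversely, let $\mathbb P(v_1>r)=\alpha/r$ on $[\alpha,1)$, let $v_j=m_j\le\alpha$ for $j\ge2$, and make all values public. Apply Lemma 1 with $\tau=1$ to bidders 1 and 2, treating the rest as bystanders. Revenue is $\max\{m_2,r\}\,\mathbb P(v_1>r)\le\alpha$ for every $r$.

**At least two active bidders.** Fix $\varepsilon=\min\{\alpha/2,\,m_2-\alpha\}>0$. Let $\tau=1-\delta$ with $\delta>0$ small, and let $h$ and $\rho$ be the constants of a *two-bidder* block. Then

$$\rho=\frac{\delta^2}{1+\tau^2}\le\delta^2,\qquad 2h-1=\frac{1-\tau^2}{1+\tau^2}\ge\delta,\qquad 2h-1+\rho\le2\delta.$$

For $a\in[\alpha/2,\alpha]$, define a measure $Q$ on $(a,1]$ by

$$Q\big((r,1]\big)=\frac{a(1-\varepsilon\rho)}{r}-\varepsilon(1-\rho),\qquad a\le r<1.$$

It is nonnegative because $\varepsilon\le a$, and its mass is $1-\varepsilon$.

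Give bidder $j$ the base value $\min\{m_j,a\}$. Nature publicly chooses between two cases.

- With probability $\varepsilon$, bidders 1 and 2 play the block $(a,1,\tau)$. The others keep their base values.
- Otherwise, one bidder has her value raised to a public draw from $Q/(1-\varepsilon)$. Bidder $i$ is selected, independently of the draw, with probability proportional to
$$e_i=(m_i-a)^+-\varepsilon h(1-a)1_{\{i\le2\}}\ \ge 0.$$

In the second case at least one of bidders 1 and 2 still has value $a$, so Lemma 1 applies with $\tau=1$. For every $r<1$, with $\ell=\max\{a,r\}$, revenue is

$$\varepsilon\big[\rho+(1-\rho)\ell\big]+\ell\,Q\big((\ell,1]\big)=a+\varepsilon\rho(1-a).\tag{6}$$

At $r=1$ it is zero.

The mean constraints hold if $\sum_ie_i=\int(v-a)\,dQ(v)$. This integral equals $(1-\varepsilon\rho)a\ln(1/a)-\varepsilon(1-\rho)(1-a)$. Writing $f(a)=\sum_i(m_i-a)^+-a\ln(1/a)$, the condition becomes

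$$f(a)=\varepsilon(2h-1)(1-a)+\varepsilon\rho\big(1-a-a\ln(1/a)\big).\tag{7}$$

Since $0\le a\ln(1/a)\le1-a$, the right side lies between $\varepsilon\delta(1-a)$ and $2\varepsilon\delta$. We have $f(\alpha)=0$. We also have $f(\alpha/2)>0$, since $f$ is positive near zero and $\alpha$ is its only root in $(0,1)$. So for small $\delta$, equation (7) has a solution $a\in(\alpha/2,\alpha)$.

Let $L$ be a Lipschitz constant of $f$ on $[\alpha/2,\alpha]$. Then $\alpha-a\ge\varepsilon\delta(1-a)/L$. By (6), revenue at every reserve is at most

$$\alpha-\varepsilon(1-a)\big(\delta/L-\delta^2\big),$$

which is below $\alpha$ when $\delta<1/L$. The environment does not depend on $G$, so $P_n^*<\alpha$. ∎

### A.3 Proof of Theorem 3

Write $c=c(\mathcal F)$. We will use the identity

$$\Phi_r(\pi)=m+\mathbb E_\pi\big[(r-A)^+1_{\{V>r\}}\big]-\mathbb E_\pi\big[A\,1_{\{V\le r\}}\big].\tag{8}$$

#### A.3.1 Seller's problem

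Given a feasible environment, let $V$ be the highest value and $A$ the value of a uniformly drawn bidder. Their joint law $\pi$ lies in $\Pi$, because $\mathcal F$ is convex.

*Second price.* Fix a value profile with $V>r$. The average of $V-\max\{A,r\}$ over the drawn bidder is at least $\frac{n-1}{n}(V-\max\{v^{(2)},r\})$. Hence revenue at the reserve $r$ is at least

$$\Phi_r(\pi)-\frac{\mathbb E[V-A]}{n-1}.\tag{9}$$

*First price.* Let $X_r=\mathbb E(A-B)^+$ in the equilibrium played at the reserve $r$. Since $\max\{A,r\}\le B+(A-B)^+$, fact (2) shows that revenue is at least $\Phi_r(\pi)-X_r$.

Let $u_i(v)\ge0$ be bidder $i$'s equilibrium payoff conditional on $v_i=v$. For $b\in(r,v)$, she could always bid $b$, so

$$u_i(v)\ge(v-b)\,\mathbb P(B<b\mid v_i=v).$$

Take any continuous function $\delta:[0,1]\to(0,1]$. Divide by $v-b$ and integrate over $r<b<v-\delta(v)$ to get

$$u_i(v)\ln\frac1{\delta(v)}\ge\mathbb E\big[(v-\delta(v)-B)^+\mid v_i=v\big].$$

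Average over values and bidders. With $v_W$ the winner's value, set to zero if there is no sale,

$$X_r\le\mathbb E\,\delta(A)+\frac1n\,\mathbb E\Big[(v_W-B)^+\ln\frac1{\delta(v_W)}\Big].\tag{10}$$

We also have

$$\mathbb E(v_W-B)^+\le\mathbb E[V-A]+X_r.\tag{11}$$

Taking $\delta\equiv1/n$ in (10) and using (11),

$$X_r\le\frac{1+\mathbb E[V-A]\ln n}{n-\ln n}.\tag{12}$$

*Choosing the reserve.* For $\eta>0$, let

$$g(\eta)=\sup_G\min_{\pi\in\Pi}\Big\{\int\Phi_r(\pi)\,dG(r)-\eta\,\mathbb E_\pi[V-A]\Big\},$$

where $G$ ranges over finitely supported distributions. By (9) and (12),

$$S_n^*\ge g\Big(\frac1{n-1}\Big),\qquad P_n^*\ge g\Big(\frac{\ln n}{n-\ln n}\Big)-\frac1{n-\ln n}.$$

It remains to show that $g(\eta)\ge m-(c+o(1))\eta$ as $\eta\to0$.

Fan's (1953) minimax theorem permits the exchange of a minimum over a compact convex set with a supremum over a convex set. It requires the objective to be convex and lower semicontinuous in the minimizing variable, and concave in the other. These conditions hold here, so

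$$g(\eta)=\min_{\pi\in\Pi}\big\{\sup_r\Phi_r(\pi)-\eta\,\mathbb E_\pi[V-A]\big\}.$$

Let $\pi_\eta$ be a minimizer. The choice $V=A$ shows that $g(\eta)\le m$, so $\Phi_r(\pi_\eta)\le m+\eta$ for all $r$. By lower semicontinuity, every limit point of $\pi_\eta$ as $\eta\to0$ is feasible in the definition of $c$. Thus $\mathbb E_{\pi_\eta}[V-A]\le c+o(1)$. Since $\Phi_0(\pi_\eta)=m$, the bound follows.

#### A.3.2 Nature's problem

Choose $F^\circ\in\mathcal F$ with support $K$, for example a strictly positive mixture of a dense sequence in $\mathcal F$. Let $(A,V)$ have a law $\pi^*$ that attains $c$, and put $r_0=\inf(K\setminus\{0\})$. Almost surely,

$$V>A\quad\Longrightarrow\quad A\ge r_0.\tag{13}$$

This is trivial if $r_0=0$. If $r_0>0$, then for $0<r<r_0$ identity (8) gives $\Phi_r(\pi^*)=m+r\,\mathbb P(A=0<V)$, so this probability is zero.

*Smoothing the top value.* Fix $\varepsilon\in(0,1)$, and put

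$$\gamma=\int_{[0,r_0+\varepsilon]}v\,dF^\circ(v)>0,\qquad\zeta=\varepsilon\gamma/2,\qquad D=\{V-A>2\varepsilon\}.$$

Cover $K$ by finitely many open intervals of length at most $\zeta$, each meeting $K$. On $D$, draw $V'$ from $F^\circ$ conditioned on the first interval that contains $V$. Off $D$, set $V'=A$.

Let $\pi'$ be the law of $(A,V')$. Let $\nu$ be $1-\varepsilon$ times its restriction to the event $D$, and let $\nu_V$ be the second marginal of $\nu$. Each interval has positive $F^\circ$-measure, so $\nu_V\le MF^\circ$ for some constant $M$ that does not depend on $n$.

*The environment.* Take $\tau$ such that $Mh/(1-h)\le\varepsilon$. Nature publicly selects either a block or a common value.

- It selects the block $(a,v,\tau)$ according to the measure $\nu/(1-h)$ on pairs $(a,v)$.
- It selects a common value according to the nonnegative measure
$$(1-\varepsilon)\,\mathbb P(A\in\cdot\,,\,D^c)+\varepsilon F^\circ-\frac h{1-h}\,\nu_V.$$

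The masses sum to one. Every bidder's marginal is $(1-\varepsilon)\,\mathrm{law}(A)+\varepsilon F^\circ$, which lies in $\mathcal F$. With a common value $v$, everyone bids $v$ if $v>r$ and abstains otherwise.

Put

$$\omega=\frac{h-\rho}{1-h}=\frac{n}{(n-1)\tau}-1>0.$$

Since $[\ell+\rho(v-\ell)-hv]/(1-h)=\ell-\omega(v-\ell)$, Lemma 1 gives the revenue

$$R_r=(1-\varepsilon)\Big[\Phi_r(\pi')-\omega\,\mathbb E\big(V'-\max\{A,r\}\big)^+\Big]+\varepsilon\int_{(r,1]}v\,dF^\circ(v).$$

**Case (1): $r\le r_0+\varepsilon$.** On $D$ we have $A\ge r_0$ by (13), so both $V$ and $V'$ exceed $r$. Off $D$ we have $V'\le V$. Hence $\Phi_r(\pi')\le\Phi_r(\pi^*)\le m$.

On $D$ we also have $V'-\max\{A,r\}\ge V-A-2\varepsilon$. The expectation in $R_r$ is therefore at least $c-2\varepsilon$, and

$$R_r\le m-(1-\varepsilon)(c-2\varepsilon)\,\omega.$$

**Case (2): $r>r_0+\varepsilon$.** Since $V'\le V+\zeta$, we have $\Phi_r(\pi')\le\Phi_{r-\zeta}(\pi^*)+\zeta\le m+\zeta$. The last integral in $R_r$ is at most $m-\gamma$. So $R_r\le m-\zeta$.

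Combining the two cases,

$$\sup_rR_r\le m-\min\{(1-\varepsilon)(c-2\varepsilon)\,\omega,\ \zeta\}.\tag{14}$$

For the first-price auction, take $\tau^n=\ln n/(n-1)$. Then $h/(1-h)=1/\ln n$, so the construction is feasible for large $n$, and

$$\omega=\frac{\ln n-\ln\ln n+O(1)}{n}.\tag{15}$$

For the second-price auction, take $\tau=1$. Then $\rho=0$, truthful bidding earns the same $R_r$, and $h/(1-h)=\omega=1/(n-1)$.

In each case, let $n\to\infty$ and then $\varepsilon\to0$ in (14). Together with A.3.1, this proves both expansions.

#### A.3.3 The number of bidders

If $K$ has only one positive point, (13) forces $V=A$, so $c=0$.

Suppose instead that $K$ contains points $0<a_1<a_2$. Draw $A$ from $F^\circ$, and let $J=(a_1/2,(a_1+a_2)/2)$. When $A\in J$, set $V=a_2$ with probability $p$. In all other cases set $V=A$. By (8),

$$\Phi_r-m\le\big(p-(1-p)a_1/2\big)\,\mathbb P(A\in J,\ A\le r).$$

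This is nonpositive for small $p>0$, so $c>0$.

When $c>0$, we also have $P_n^*<m$ for each fixed $n$. To see this, repeat A.3.2 with $\varepsilon<c/2$ and $\tau=1$, after intersecting $D$ with an independent event of small probability $p$. Both $M$ and the term $c-2\varepsilon$ in (14) are multiplied by $p$. The construction is then feasible, and the bound is below $m$.

Since $S_k^*\to m$, it follows that $N(k)\to\infty$. The two expansions now give $N(k)=(1+o(1))k\ln k$. ∎

### A.4 Proof of Theorem 4

Write $\eta=\eta_n$ and $c=m\ln(1/m)$, and let $n$ be large.

**Nature's problem.** Take $\tau^n=\ln n/(n-1)$, so that $0\le\rho\le h\le1/\ln n$. Nature publicly draws $V$ with

$$\mathbb P(V>v)=(a/v)^{1-\rho},\qquad a\le v<1,$$

and plays the block $(a,V,\tau)$. By continuity, we can choose $a$ so that the mean $a+h\,\mathbb E[V-a]$ equals $m$.

By Lemma 1, revenue at any $r<1$ is

$$\ell\,(a/\ell)^{1-\rho}+\rho\int_\ell^1(a/v)^{1-\rho}dv=a^{1-\rho},\qquad \ell=\max\{a,r\}.$$

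This does not depend on $r$. Evaluating at $r=0$ shows that it equals

$$a+\rho\,\mathbb E[V-a]=m-(1-h)\,\omega\,\mathbb E[V-a].$$

Now $a=m+O(1/\ln n)$, and so $\mathbb E[V-a]=c+O(1/\ln n)$. By (15), $P_n^*\le m-\eta c+O(1/n)$.

**Seller's problem.** Let $G$ be the stated reserve distribution. Take any feasible environment and equilibrium, with $A$, $V$ and $X_r$ as in A.3.1. Put $\sigma^2=\mathbb E[((A-m)^+)^2]$.

Integrating (8) gives

$$\int\Phi_r\,dG=m+\eta\,\mathbb E\big[\max\{V,m\}-\psi(A)\big],\qquad\psi(a)=\max\{a,m\}+a\ln\frac1{\max\{a,m\}}.$$

The function $\psi$ is continuously differentiable. It is affine below $m$, and $\psi''\le-1$ above $m$. Hence $\psi(a)\le m+a\ln(1/m)-((a-m)^+)^2/2$, and

$$\int\Phi_r\,dG\ge m-\eta c+\eta\,\mathbb E(V-m)^++\eta\sigma^2/2.\tag{16}$$

By (12), $X_r=O(\eta)$ uniformly over reserves and environments. Positive reserves have probability $O(\eta)$, so revenue is at least $\int\Phi_r\,dG-X_0-O(\eta^2)$.

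To bound $X_0$, apply (10) with

$$\delta(v)=\frac1n+\frac\eta4\big((v-m)^+\big)^2.$$

Then $\mathbb E\,\delta(A)=1/n+\eta\sigma^2/4$. Split the logarithm as $\ln(1/\delta)\le\ln(1/\eta)+\ln^+(\eta/\delta)$, where $\ln^+$ denotes the positive part.

For the first part, $\ln(1/\eta)=n\eta+o(1)$. Also, by (11), $\mathbb E(v_W-B)^+\le\mathbb E(V-m)^++O(\eta)$. So this part contributes at most $\eta\,\mathbb E(V-m)^++O(1/n)$ to (10).

For the second part, use $(v_W-B)^+\le(v_W-m)^++(m-B)^+$. The function $x\ln^+(4/x^2)$ is bounded on $(0,1]$, and $\ln^+(\eta/\delta)\le\ln(n\eta)$. Since $\mathbb E[A]=m$,

$$\mathbb E(m-B)^+\le\mathbb E(m-A)^++X_0=\mathbb E(A-m)^++X_0\le\sigma+O(\eta).$$

The second part therefore contributes at most

$$\frac{\sigma\ln(n\eta)}n+O(1/n)\le\frac{\eta\sigma^2}4+\frac{\ln^2(n\eta)}{n^2\eta}+O(1/n)=\frac{\eta\sigma^2}4+O(1/n).$$

Altogether,

$$X_0\le\eta\,\mathbb E(V-m)^++\eta\sigma^2/2+O(1/n).$$

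Comparing with (16), and using $\eta^2=o(1/n)$, revenue is at least $m-\eta c-O(1/n)$.

**The number of bidders.** By (1), $S_k^*=m-c/k+O(1/k^2)$. If $n=k\ln k+O(k)$, then $\ln n-\ln\ln n=\ln k+o(1)$. So for a large enough constant $T$ and all large $k$, the expansion of $P_n^*$ gives $P_n^*\ge S_k^*$ at $n=\lceil k\ln k+Tk\rceil$.

For any constant $C$, the sequence $(\ln n-\ln\ln n-C)/n$ is eventually decreasing. The expansion therefore also gives $P_n^*<S_k^*$ for $k\le n\le k\ln k-Tk$. For $n<k$, Theorem 2 and (1) give $P_n^*<S_n^*<S_k^*$. Hence $N(k)=k\ln k+O(k)$. ∎
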